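# A Short Proof and a Correction of the One-Step Theorem for Camera Motion Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering the relative pose of two calibrated cameras from $m$ noisy point matches leads to a nonconvex maximum likelihood (ML) problem. Zeng et al. compute a bias-eliminated eigenvector and take one Gauss–Newton (GN) step. Their main theorem places the result within $o_p(1/\sqrt m)$ of the ML estimator. We give a short analysis based on one identity: at every pose, the noise adds the same constant to the expected squared distance from a point to its epipolar line. The analysis shows that the theorem is false as printed, because at a fixed noise level the GN matrix is a biased estimate of the Hessian. Subtracting one explicit term restores the conclusion, with the sharper remainder $O_p(1/m)$. The unmodified step satisfies the conclusion when the noise level tends to zero, however slowly.

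## 1 Introduction

Camera motion estimation asks for the rotation $R$ and the translation direction $t$ between two views. Zeng et al. [1] solve it in linear time with two steps. The first estimates the noise variance and removes the resulting bias from the eight-point algorithm; Theorems 1 and 2 of [1] state its $\sqrt m$-consistency. The second eliminates the unknown depths and performs one GN iteration. The main result, Theorem 3 of [1], is

$$\hat R^{\rm ML}-\hat R^{\rm GN}=o_p(1/\sqrt m),\qquad \hat t^{\rm ML}-\hat t^{\rm GN}=o_p(1/\sqrt m).\tag{1}$$

The only argument for (1) that we know is the one in [1]. It uses two imported lemmas, a Karush–Kuhn–Tucker analysis and explicit derivatives of the optimal depths, and it takes ML consistency from general theory. We work with point-to-line distances instead. The local analysis then needs only Chebyshev's inequality and the mean value theorem.

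**We do not prove (1) as printed, since it is false.** We prove it after three changes:

- The qualitative assumptions on the scene are replaced by uniform ones (Section 4).
- The signs of the individual depths are left free in the ML problem, as they already are in the GN step of [1].
- Either one term is subtracted from the GN matrix, or the noise level tends to zero.

Our contributions are the following.

(i) We obtain both consistency theorems of [1] from a single matrix equation (Theorem 1).

(ii) We prove the corrected form of (1), and find the exact leading error of the original step (Theorem 2). The comparison is with the global ML estimator, whose consistency we also prove.

(iii) We give an ordinary stereo configuration in which (1) fails at every fixed noise level. It shows that neither the second nor the third change can be omitted (Theorem 3).

Section 2 discusses earlier work, and Sections 3 and 4 set up the tools and the model. Sections 5 and 6 treat the two steps. Section 7 gives the counterexample, and Section 8 concludes.

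## 2 Related Work

The first step of [1] is a generalized eigenvector fit of the kind used by Taubin [2] and analyzed for linear errors-in-variables models by Gleser [3]. Subtracting an estimated noise term from a moment matrix also underlies Kanatani's renormalization [4] and the consistent fundamental matrix estimator of Kukush et al. [5]. Our repair applies this known device to the GN matrix.

Refining a linear motion estimate by nonlinear optimization is classical [6]. So is Le Cam's principle that one Newton step from a $\sqrt m$-consistent start suffices [7, Sec. 5.7], and the last part of our proof is that argument. The principle is also used for pose estimation from known 3D points [8], [9]. With two views, however, each point brings an unknown depth. Standard ML theory then does not apply, as Neyman and Scott showed [10] and Okatani and Deguchi stressed for vision [11]. Eliminating the depths is a form of variable projection, whose GN iterations were studied by Ruhe and Wedin [12].

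The closest precedent for our key identity is due to Zhang and Tomasi [13], who used isotropy of the noise to obtain consistent motion estimates from image velocities. We differentiate the identity twice and compare the result with the GN matrix.

## 3 Preliminaries

### 3.1 Notations

We write $\langle X_i\rangle=\frac1m\sum_{i=1}^mX_i$. Norms are Euclidean or Frobenius. Put $W=[I_2\ \,0]$, $\pi(x)=Wx/x_3$ and $y^h=(y^\top,1)^\top$. For $n\in\mathbb R^2$, $n^\perp$ is its counterclockwise quarter turn. A superscript $o$ marks true or noise-free quantities.

The noise level $\sigma$ may be fixed or depend on $m$, and
$$\delta=\sigma/\sqrt m .$$
The positive constants $c,C$ may change between lines but do not depend on $i$, $m$ or $\sigma$. "With high probability" (whp) means with probability tending to one.

### 3.2 Preliminaries in probability

**Lemma 1.** *Let $\epsilon_i\sim\mathcal N(0,\sigma^2I_2)$ be independent, with $\sigma\le C$. Let $X_i(\xi)$ be a polynomial of degree at most two in $\epsilon_i$. Suppose its coefficients are nonrandom functions on a ball $U$ about $0$, bounded and Lipschitz uniformly in $i$. Then there is $L=O_p(1)$ such that*
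$$|\langle X_i(\xi)\rangle-\mathbb E\langle X_i(0)\rangle|\le L(\delta+\|\xi\|)\quad\text{for all }\xi\in U.$$

*Proof.* The variance of $\langle X_i(0)\rangle$ is at most $C\delta^2$. The Lipschitz constant of $\langle X_i(\cdot)\rangle$ is at most $C\langle1+\|\epsilon_i\|^2\rangle=O_p(1)$. ∎

We apply the lemma entrywise to vectors and matrices.

For ML consistency we also use the Vapnik–Chervonenkis bound for half-spaces. For independent random vectors $V_i\in\mathbb R^D$,

$$\mathbb E\sup_{w}\Big|\big\langle \mathbf 1\{w^\top V_i>0\}-\mathbb P(w^\top V_i>0)\big\rangle\Big|\le2\sqrt{\frac{2\log\big(2(m+1)^D\big)}{m}}.\tag{2}$$

The textbook proof [14, Chs. 3–4] does not use identical distributions. Symmetrization by random signs costs a factor $2$. Half-spaces cut out at most $N=(m+1)^D$ subsets of the sample. The largest modulus of $N$ such signed averages has mean at most $\sqrt{2\log(2N)/m}$.

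### 3.3 Poses and the essential matrix

A pose $p=(R,t)\in{\rm SO}(3)\times S^2$ has essential matrix $E=t^\wedge R$, where $t^\wedge x=t\times x$. These are exactly the matrices with singular values $(1,1,0)$, and the SVD gives the nearest one to any given matrix. Each comes from exactly two poses, $(R,t)$ and $(R',-t)$, where $R'=(2tt^\top-I)R$ [15].

Direct multiplication verifies Horn's formulas [16]: $tt^\top=I-EE^\top$ and $R=\operatorname{cof}E-t^\wedge E$. If $t^\top t^o\ge0$, then $\|t-t^o\|\le\|tt^\top-t^ot^{o\top}\|$, so

$$\|p-p^o\|\le C\|E-E^o\|.\tag{3}$$

We write $\rho(X)=\min_\pm\|X\pm E^o\|$. We also fix a smooth chart $\xi\mapsto p(\xi)$ on a small closed ball $U\subset\mathbb R^5$ about $0$, with $p(0)=p^o$.

## 4 ML Problem Formulation

The $i$-th scene point is nonrandom. It has coordinates $x_i$ in the first camera and $R^ox_i+\ell t^o$ in the second, where $\ell>0$. As in [1], we observe

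$$y_i=\pi(x_i),\qquad z_i=z_i^o+\epsilon_i,\qquad z_i^o=\pi(R^oy_i^h+\kappa_it^o),\qquad\kappa_i=\ell/x_{i3}.$$

Define symmetric $9\times9$ matrices $Q$ and $S$ by their values on $\theta=\operatorname{vec}X$:

$$\theta^\top Q\theta=\langle(z_i^{h\top}Xy_i^h)^2\rangle,\qquad\theta^\top S\theta=\langle\|WXy_i^h\|^2\rangle .$$

Then $\mathbb EQ=Q^o+\sigma^2S$, and $Q^o\theta^o=0$ for $\theta^o=\operatorname{vec}E^o$.

**Assumption 1.** The $\epsilon_i$ are independent $\mathcal N(0,\sigma^2I_2)$, with unknown $\sigma\in(0,C]$.

**Assumption 2.** The points lie in a fixed compact set in front of both cameras. For large $m$, the second smallest eigenvalue of $Q^o$ is at least $c$.

**Assumption 3.** That compact set does not meet the line through the two camera centers.

In [1] the points and centers are only required not to lie on a ruled quadric. That cannot imply consistency, since it allows all but finitely many points to coincide.

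To interpret Assumption 2, map $X$ to the polynomial $(R^ox+\ell t^o)^\top Xx$ in $x$. This map has kernel $\mathbb RE^o$, so its image is the whole eight-dimensional space of quadrics through both centers. The eigenvalue condition therefore holds whenever the empirical distribution of the points converges to a limit carried by no such quadric, for example a limit with a density.

Assumption 3 keeps the derivatives of the residuals bounded. It is not needed for the first step, and we do not claim that it is the weakest possible.

Assumption 2 has two consequences. First, for $\theta=\operatorname{vec}X$ of norm $\sqrt2$,

$$\theta^\top Q^o\theta\ge c\rho(X)^2,\qquad\|Q^o\theta\|\ge c\rho(X).\tag{4}$$

Second, $Q^o\preceq C\,Y\otimes I_3$ with $Y=\langle y_i^hy_i^{h\top}\rangle$. The smallest eigenvalue of $Y\otimes I_3$ is repeated, so $Y\succeq cI$. Since $WE^o\ne0$,

$$\theta^{o\top}S\theta^o=\langle\|WE^oy_i^h\|^2\rangle\ge c.\tag{5}$$

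With the depths free, the ML problem is to minimize

$$F(p)=\tfrac12\Big\langle\inf_{k_i\in\mathbb R}\|z_i-\pi(Ry_i^h+k_it)\|^2\Big\rangle,\tag{6}$$

where an undefined projection has infinite cost.

Call $p$ *regular* if $WEy_i^h\ne0$ for all $i\le m$. In that case $\pi(Ry_i^h+k_it)$ traverses the epipolar line $\{z:z^{h\top}Ey_i^h=0\}$ with nonzero speed, omitting at most one point. The stationary $k_i$ computed in [1, Sec. 6.1] thus gives the foot of the perpendicular from $z_i$. The residual used there is $r_i=d_in_i$, and $F=\frac12\langle d_i^2\rangle$, where

$$n_i=\frac{WEy_i^h}{\|WEy_i^h\|},\qquad d_i=\frac{z_i^{h\top}Ey_i^h}{\|WEy_i^h\|}=d_i^o+n_i^\top\epsilon_i .$$

Because $n_i(p)$ is a nonrandom unit vector, $d_i(p)\sim\mathcal N(d_i^o(p),\sigma^2)$. This gives the key identity

$$\boxed{\ \mathbb EF(p)=\tfrac12\langle d_i^o(p)^2\rangle+\tfrac12\sigma^2\quad\text{for every regular }p.\ }\tag{7}$$

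Note that $W(t\times h)=0$ only if $h\parallel t$ or $h_3=t_3=0$. At the true pose, Assumptions 3 and 2 exclude these two cases respectively. By compactness, $\|WEy_i^h\|\ge c$ whenever $\rho(E)$ is small. For small $U$, the derivatives of $d_i^o$ and $n_i$ of each order are therefore bounded on $U$, uniformly in $i$.

The distances $|d_i|$ do not distinguish the four poses belonging to $\pm E$. In [1] a library routine picks the pose that puts the scene in front of both cameras. We make this rule precise by an averaged test, in the manner of Weng et al. [17]:

$$\langle(t\times z_i^h)^\top Ey_i^h\rangle>0,\qquad\langle(z_i^h\times Ry_i^h)^\top Ey_i^h\rangle>0.\tag{8}$$

Any other rule that makes the same choice whp may be substituted.

**Lemma 2.** *Under Assumptions 1–2, let $E$ be a random essential matrix with $\rho(E)=o_p(1)$. Then whp exactly one pose belonging to $\pm E$ passes (8), and it lies within $C\rho(E)$ of $p^o$.*

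**Lemma 3.** *Under Assumptions 1–3, whp $F$ has a global minimizer that passes (8). Any choice $\hat p^{\rm ML}$ of such a minimizer converges to $p^o$ in probability.*

Appendices A and B contain the proofs.

## 5 Consistency of the First Step

Let $\hat\sigma^2$ be the largest $s$ with $Q-sS\succeq0$. For invertible $Q$ this is the estimator $1/\lambda_{\max}(Q^{-1}S)$ of [1]. By maximality, $Q^{\rm BE}=Q-\hat\sigma^2S$ has a null vector $\hat\theta=\operatorname{vec}\hat E$, which we scale to norm $\sqrt2$. The bias-eliminated estimator $\hat p^{\rm BE}$ is obtained by projecting $\hat E$ to the nearest essential matrix and applying (8).

**Theorem 1.** *Under Assumptions 1–2, $\hat\sigma^2-\sigma^2=O_p(\delta)$ and $\hat p^{\rm BE}-p^o=O_p(\delta)$.*

*Proof.* Put $\mu=\hat\sigma^2-\sigma^2$ and $\Delta=Q-\mathbb EQ$. Lemma 1 gives $\Delta=O_p(\delta)$, and by construction

$$Q^o-\mu S+\Delta\succeq0,\qquad Q^o\hat\theta=\mu S\hat\theta-\Delta\hat\theta.\tag{9}$$

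Evaluating the inequality at $\theta^o$ and using (5) gives $\mu\le C\|\Delta\|$. We now use the equation three times.

1. Multiplying by $\hat\theta^\top$ gives $\hat\theta^\top Q^o\hat\theta\le C\|\Delta\|$. By (4), $\rho(\hat E)=o_p(1)$. Hence $|\theta^{o\top}S\hat\theta|\ge c$ whp, by (5).
2. Multiplying by $\theta^{o\top}$ gives $\mu\,\theta^{o\top}S\hat\theta=\theta^{o\top}\Delta\hat\theta$. Hence $\mu=O_p(\delta)$.
3. The equation now says $Q^o\hat\theta=O_p(\delta)$. By (4), $\rho(\hat E)=O_p(\delta)$.

Projection to the nearest essential matrix at most doubles $\rho$, and Lemma 2 finishes the proof. ∎

## 6 One Gauss–Newton Iteration

### 6.1 The Hessian and the GN matrix

Work in the chart $U$. Since $n_i$ is a unit vector, its Jacobian is $n_i^\perp b_i^\top$ for some $b_i(\xi)\in\mathbb R^5$. Geometrically, $b_i$ is the gradient of the angle of the epipolar line. Set

$$a_i=\nabla d_i^o(0),\qquad A=\langle a_ia_i^\top\rangle,\qquad B(\xi)=\langle b_ib_i^\top\rangle,\qquad B=B(0).$$

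By (3) and (4), $\langle d_i^o(\xi)^2\rangle\ge c\|\xi\|^2$ on $U$. As $d_i^o(0)=0$, letting $\xi\to0$ gives $A\succeq cI$.

The function $F$ is a polynomial in the noise with smooth coefficients, so we may differentiate (7):

$$\mathbb E\nabla F(0)=0,\qquad\mathbb E\nabla^2F(0)=A.\tag{10}$$

The Jacobian of $r_i=d_in_i$ is $n_i\nabla d_i^\top+d_in_i^\perp b_i^\top$. The GN matrix $J^\top J/m$ of [1] is therefore

$$G(\xi)=\langle\nabla d_i\nabla d_i^\top+d_i^2\,b_ib_i^\top\rangle .$$

At $\xi=0$, write $\nu_i=n_i^\top\epsilon_i$ and $\tau_i=n_i^{\perp\top}\epsilon_i$ for the noise across and along the line. These are independent $\mathcal N(0,\sigma^2)$ variables, and there $d_i=\nu_i$ and $\nabla d_i=a_i+\tau_ib_i$. Hence

$$\mathbb EG(0)=A+2\sigma^2B.\tag{11}$$

Comparing (10) with (11) shows what to subtract. Let $\hat G$ and $\hat B$ be the values of $G(\cdot)$ and $B(\cdot)$ at $\hat\xi^{\rm BE}$. The step of [1] and the corrected step are

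$$\hat\xi^{\rm GN}=\hat\xi^{\rm BE}-\hat G^{-1}\nabla F(\hat\xi^{\rm BE}),\qquad
\hat\xi^{+}=\hat\xi^{\rm BE}-(\hat G-2\hat\sigma^2\hat B)^{-1}\nabla F(\hat\xi^{\rm BE}).\tag{12}$$

Both take $O(m)$ time.

### 6.2 The one-step theorem

**Theorem 2.** *Under Assumptions 1–3:*

*(a) $\hat\xi^{\rm ML}=-A^{-1}\nabla F(0)+O_p(\delta^2)=O_p(\delta)$.*

*(b) The corrected step satisfies*
$$\hat R^{\rm ML}-\hat R^{+}=O_p(\sigma^2/m),\qquad\hat t^{\rm ML}-\hat t^{+}=O_p(\sigma^2/m).$$

*(c) The original step satisfies*
$$\hat\xi^{\rm GN}-\hat\xi^{\rm ML}=2\sigma^2(A+2\sigma^2B)^{-1}B\,(\hat\xi^{\rm BE}-\hat\xi^{\rm ML})+O_p(\delta^2).$$
*In particular, if $\sigma\to0$, then (1) holds with $o_p(\sigma/\sqrt m)$ on the right.*

*Proof.* By Lemma 3, whp $\hat\xi^{\rm ML}$ is interior to $U$, so $\nabla F(\hat\xi^{\rm ML})=0$. Integrate the Hessian along the segment from $\hat\xi^{\rm ML}$ to $\xi$. Lemma 1 and (10) give, uniformly in $\xi\in U$,

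$$\nabla F(\xi)=\big[A+O_p(\delta+\|\xi\|+\|\hat\xi^{\rm ML}\|)\big](\xi-\hat\xi^{\rm ML}).\tag{13}$$

Take $\xi=0$. The left side is $O_p(\delta)$ by Lemma 1 and (10), and the bracket is $A+o_p(1)$. Thus $\hat\xi^{\rm ML}=O_p(\delta)$, and substituting this back proves (a).

Take $\xi=\hat\xi^{\rm BE}$, which is $O_p(\delta)$ by Theorem 1. Then
$$\nabla F(\hat\xi^{\rm BE})=A(\hat\xi^{\rm BE}-\hat\xi^{\rm ML})+O_p(\delta^2).$$
Lemma 1, (11) and Theorem 1 also give
$$\hat G=A+2\sigma^2B+O_p(\delta),\qquad\hat G-2\hat\sigma^2\hat B=A+O_p(\delta).$$
Since $A\succeq cI$ and $B\succeq0$, inserting these estimates in (12) proves (b) and (c). ∎

**Remark 1 (coordinates).** Under a change of chart, $G$ and $B$ transform as bilinear forms and $\nabla F$ as a covector. Each increment in (12) is thus a tangent vector independent of the chart, and its length is $O_p(\delta)$. Applying it in the exponential and spherical coordinates of [1] changes the result by $O_p(\delta^2)$, provided $t^o$ is not a pole of those coordinates. Theorem 2 therefore holds in those coordinates too.

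**Remark 2 (efficiency).** The leading term in (a) is $-A^{-1}\langle\nu_i(a_i+\tau_ib_i)\rangle$, with covariance $\delta^2(A^{-1}+\sigma^2A^{-1}BA^{-1})$. Each unknown depth absorbs the information along its epipolar line, so the Cramér–Rao bound for the pose is $\delta^2A^{-1}$. At fixed noise, this covariance meets the bound only up to a relative error $O(\sigma^2)$, in line with [10], [11].

## 7 A Counterexample at Fixed Noise

Take a rectified stereo pair, with $R^o=I$, $t^o=e_1$ and $\ell=1$. Let $x_i=(u_i,v_i,1)^\top/\kappa_i$, where $(u_i,v_i,\kappa_i)$ is any sequence equidistributed in $[-1,1]^2\times[1,3]$. The limiting distribution has a density, and all depths lie in $[1/3,1]$. The scene therefore satisfies both our assumptions and those of [1].

**Theorem 3.** *For this scene and every fixed $\sigma>0$:*

*(a) $\sqrt m\,(\hat t_3^{\rm GN}-\hat t_3^{\rm ML})$ converges in distribution to a centered normal law with positive variance.*

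*(b) If (6) is restricted to $k_i>0$, as printed in [1], or to $k_i\ge0$, then whp it has no minimizer with $\|\xi\|<m^{-1/3}$.*

*Since $\hat\xi^{\rm GN}=O_p(1/\sqrt m)$, statement (1) fails for each of these definitions of the ML estimator.*

The proof is in Appendix C. The two parts correspond to two steps of [1].

- Appendix D of [1] treats the GN matrix and the Hessian as asymptotically equal. By (10) and (11) they differ by $2\sigma^2B$, because the eliminated depths depend on the noise.
- Lemma 1 of [1] says that all depth constraints are eventually inactive. At fixed noise, a positive fraction of the measurements fall beyond the image of the point at infinity on their rays.

Both effects are small when the noise is small compared with the disparities, so Theorem 3 does not conflict with the experiments in [1].

## 8 Conclusion

Once the residual is written as a point-to-line distance, identity (7) supplies the expected gradient and Hessian, and the one-step theorem follows from two uses of (13). The same calculation reveals the bias $2\sigma^2B$ in the GN matrix. Removing it gives a linear-time estimator within $O_p(1/m)$ of the free-depth ML estimator at every fixed noise level.

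## Appendix A: Proof of Lemma 2

By (3), one of the four poses, say $(R,t)$, lies within $C\rho(E)$ of $p^o$.

We have $\lambda_iz_i^{oh}=R^oy_i^h+\kappa_it^o$ with $\lambda_i,\kappa_i\in[c,C]$. At $p^o$, the two statistics in (8) therefore have means
$$\langle\|E^oy_i^h\|^2/\lambda_i\rangle\qquad\text{and}\qquad\langle\kappa_i\|E^oy_i^h\|^2/\lambda_i\rangle .$$
Both are at least $c$ by (5). By Lemma 1, $(R,t)$ passes the test whp.

Passing to $(R,-t)$ negates the second statistic. Passing to $(R',\pm t)$ negates the first, because $t^\wedge R'=-t^\wedge R$. So the other three poses fail. ∎

## Appendix B: Proof of Lemma 3

For a regular pose and $T>0$,
$$2F(p)\ge\langle\min(d_i^2,T)\rangle=\int_0^T\langle\mathbf 1\{d_i^2>s\}\rangle\,ds .$$
The event $d_i^2>s$ reads $(z_i^{h\top}Ey_i^h)^2-s\|WEy_i^h\|^2>0$. This is a linear inequality in the 36 monomials of degree at most two in each of $y_i$ and $z_i$. By (2), the integral differs from its mean by at most $T\gamma_m$, where $\gamma_m=o_p(1)$ does not depend on $p$.

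Since $d_i\sim\mathcal N(d_i^o,\sigma^2)$, the mean of $\min(d_i^2,T)$ is nondecreasing in $|d_i^o|$. Using $\min(x^2,T)\ge x^2-x^4/T$ when $|d_i^o|\le1$, and monotonicity otherwise, we get
$$\mathbb E\min(d_i^2,T)\ge\sigma^2+\min\big((d_i^o)^2,1\big)-C/T .$$
The numerator and denominator of $d_i^o$ are bounded, so $\min((d_i^o)^2,1)\ge c\,(z_i^{oh\top}Ey_i^h)^2$. With (4), this yields

$$2F(p)\ge\sigma^2+c\rho(E)^2-C/T-T\gamma_m.\tag{14}$$

Regular poses are dense, since for fixed $t$ the linear map $h\mapsto W(t\times h)$ is nonzero. Each infimum in (6) is upper semicontinuous in $p$. Hence (14) holds for all poses.

Fix a small $\eta>0$ and choose $T$ with $C/T\le c\eta^2/2$. Since $2F(p^o)=\sigma^2+o_p(1)$, whp $F(p)>F(p^o)$ for every $p$ with $\rho(E)>\eta$. On the compact set $\{\rho(E)\le\eta\}$, $F$ is continuous and depends only on $\pm E$. So whp the minimum is attained, and every minimizer lies in that set. As $\eta$ is arbitrary, Lemma 2 completes the proof. ∎

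## Appendix C: Proof of Theorem 3

Use the chart $\xi=(s,\alpha,\beta)$ with $R=\exp(s^\wedge)$ and $t=(\sqrt{1-\alpha^2-\beta^2},\alpha,\beta)^\top$. We drop the index $i$ and write $\simeq$ for equality up to $o_p(1/\sqrt m)$.

**Part (a).** Expanding the cross product gives
$$Ey^h=(0,-1,v)^\top+us-s_1y^h+(\alpha-\beta v,\ \beta u,\ -\alpha u)^\top+O(\|\xi\|^2).$$
Thus $n(0)=(0,-1)^\top$, $z=(u+\kappa+\tau,\ v-\nu)^\top$, and
$$a=\big(-(1+v^2),\ uv,\ u,\ \kappa,\ -\kappa v\big)^\top,\qquad b(0)=(0,0,0,1,-v)^\top .$$

By equidistribution, $A$ and $B$ converge. The last rows of their limits are $(0,0,0,0,13/9)$ and $(0,0,0,0,1/3)$. Theorem 2 now gives

$$\hat\beta^{\rm ML}\simeq\tfrac9{13}\langle\nu v(\kappa+\tau)\rangle,\qquad
\hat\beta^{\rm GN}-\hat\beta^{\rm ML}\simeq\frac{6\sigma^2}{13+6\sigma^2}\,(\hat\beta^{\rm BE}-\hat\beta^{\rm ML}).\tag{15}$$

It remains to expand $\hat\beta^{\rm BE}$. Choose the sign of $\hat E$ so that $\hat E-E^o=O_p(\delta)$. Let $g=\operatorname{vec}X$, where $X$ is defined by $z^{h\top}Xy^h=vz_1-uz_2-2v$. On the data this form equals $v(\kappa-2+\tau)+u\nu$, while $z^{h\top}E^oy^h=\nu$. Therefore, for every matrix $D$,
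$$g^\top Q^o\operatorname{vec}D=\big\langle v(\kappa-2)\,(y^h+\kappa e_1)^\top Dy^h\big\rangle\to D_{12}/9,$$
and
$$g^\top Q^{\rm BE}\theta^o=\langle\nu v(\kappa-2+\tau)+u(\nu^2-\hat\sigma^2)\rangle .$$

From $Q^{\rm BE}\hat\theta=0$ and $Q^{\rm BE}=Q^o+O_p(\delta)$ we get $g^\top Q^o(\hat\theta-\theta^o)\simeq-g^\top Q^{\rm BE}\theta^o$. Also $E^o_{12}=0$ and $\langle u\rangle(\hat\sigma^2-\sigma^2)\simeq0$. Hence

$$-\hat E_{12}\simeq9\langle\nu v(\kappa-2+\tau)+u(\nu^2-\sigma^2)\rangle.\tag{16}$$

The vector $\hat t=\hat t^{\rm BE}=e_1+O_p(\delta)$ is the left singular vector of $\hat E$ for its least singular value $\omega=O_p(\delta)$. Let $w$ be the corresponding right singular vector. Then $\hat Ew=\omega\hat t$ gives $E^ow=O_p(\delta)$, so $w_2=O_p(\delta)$. The second column of $E^o$ is $e_3$, so the second entry of $\hat E^\top\hat t=\omega w$ reads $\hat E_{12}+\hat\beta^{\rm BE}=O_p(\delta^2)$.

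Combining this with (15) and (16),
$$\hat\beta^{\rm BE}-\hat\beta^{\rm ML}\simeq9\Big\langle v\big(\tfrac{12}{13}\kappa-2\big)\nu+\tfrac{12}{13}v\,\nu\tau+u(\nu^2-\sigma^2)\Big\rangle .$$
The summands are independent and centered, with bounded fourth moments and convergent average variance. By Lyapunov's theorem, $\sqrt m$ times the right side has a centered normal limit. The three terms are uncorrelated, and the first alone contributes variance $108\sigma^2/13>0$. Since $t_3=\beta$, (15) proves (a).

**Part (b).** Let $\|\xi\|<m^{-1/3}$, so that $|t_3|<m^{-1/3}$, and put $h=Ry^h$. Then
$$\pi(h+kt)=\pi(h)+\frac{k}{h_3+kt_3}\cdot\frac{\|WEy^h\|}{h_3}\,n^\perp .$$
Within distance $cm^{1/3}$ of $\pi(h)$, the points with $k\ge0$ therefore form exactly the half-line from $\pi(h)$ in direction $n^\perp$. Moreover, $\max_i\|\epsilon_i\|=O_p(\sqrt{\log m})$. So whp the restricted objective equals $F+P$ on the whole ball, for either form of the constraint, where
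$$P=\tfrac12\langle\min(q,0)^2\rangle,\qquad q=n^{\perp\top}\big(z-\pi(Ry^h)\big).$$

At $\xi=0$ we have $q=\kappa+\tau$ and $\partial q/\partial s_2=-(1+u^2)$. Hence
$$\frac{\partial P}{\partial s_2}(0)=\langle(1+u^2)\max(-\kappa-\tau,0)\rangle\ge\langle\max(-3-\tau,0)\rangle .$$
The right side converges in probability to a positive constant.

On the other hand, $\nabla F(0)=o_p(1)$, and $\nabla(F+P)$ is Lipschitz with constant at most $C\langle1+\|\epsilon\|^2\rangle=O_p(1)$. So whp $\partial(F+P)/\partial s_2>0$ throughout the ball, which therefore contains no minimizer. ∎
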